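# A short proof of a comparison theorem for a preconditioned AOR method for L-matrix linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Huang compared the AOR method for an irreducible L-matrix with the AOR method preconditioned by the superdiagonal and the lower left corner of the matrix. Their theorem says that, for $0\le r\le w\le 1$, $w\ne0$, $r\ne1$, and under conditions on products of opposite entries, preconditioning strictly decreases a spectral radius below 1, preserves a spectral radius equal to 1, and strictly increases one above 1. In this paper the theorem is proved, under slightly weaker hypotheses, from one matrix inequality and one pairing of Perron vectors. The proof does not need the preconditioned iteration matrix to be irreducible. An example shows that this matrix can be reducible, contrary to a lemma used in the original proof.

*Keywords and phrases:* AOR method; preconditioner; L-matrix; Perron vector; spectral radius.

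## 1. Introduction

Discretized boundary value problems often lead to a linear system

$$Ax=b,\qquad A=(a_{ij})\in\mathbb R^{n\times n},\quad n\ge2, \tag{1.1}$$

whose matrix has positive diagonal and nonpositive off-diagonal entries. After scaling the rows we may write $A=I-L-U$, where $L$ is strictly lower triangular and $U$ is strictly upper triangular. The accelerated overrelaxation (AOR) method of Hadjidimos [5], with parameters $r$ and $w\neq 0$, has the iteration matrix

$$T=(I-rL)^{-1}\big[(1-w)I+(w-r)L+wU\big]. \tag{1.2}$$

The choice $(r,w)=(0,1)$ gives the Jacobi method, and $r=w$ gives the SOR method.

One way to reduce the spectral radius of $T$ is to apply the method to $(I+S)Ax=(I+S)b$ for a sparse matrix $S$. Gunawardena, Jain and Snyder [4] built $S$ from the superdiagonal of $A$, and Evans, Martins and Trigo [3] built it from a corner entry. Wu and Huang [9] combined the two choices. Their main result [9, Theorem 4.2] is a strict comparison of Stein–Rosenberg type. Its proof uses an entrywise description of the preconditioned matrix, three auxiliary identities and a long eigenvector calculation. It also uses the claim [9, Lemma 4.1] that the preconditioned iteration matrix is irreducible. That claim is false in general (Example 5.1).

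Wang and Song [8] and Song [6] studied much larger classes of preconditioners, and [6] is the work closest to ours. There the difference between the two splittings is computed by separating matrix products into diagonal, lower and upper parts [6, Lemma 3.2]. A right Perron vector of one iteration matrix is paired with a left Perron vector of the other, and strictness follows when one of two associated vectors is entrywise positive [6, Lemma 2.11]. The strict comparison for the AOR method is then given under a list of alternative conditions [6, Theorem 3.3]. Strict comparisons for general splittings are treated by Elsner et al. [2].

In this paper we give a short, complete proof of the theorem of Wu and Huang. We take the pairing of Perron vectors, and the idea of examining the difference of the splittings, from the work just described. The simplification lies in two steps.

- The difference of the splittings is never computed. Its sign follows from the fact that $(I+S)L$ is lower triangular.
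- Strictness needs no information about the graph of the preconditioned matrix. If the pairing vanished, the left Perron vector of the preconditioned iteration matrix would also be an eigenvector of the original one, and this gives an immediate contradiction.

The only outside result used is the Perron–Frobenius theorem.

## 2. Preliminaries

Inequalities between matrices or vectors are entrywise, and $x>0$ means that every entry of $x$ is positive. The spectral radius is denoted by $\rho(\cdot)$.

**Definition 2.1.** A real square matrix is an *L-matrix* if its diagonal entries are positive and its other entries are nonpositive.

**Definition 2.2.** A square matrix $B=(b_{ij})$ is *irreducible* if the directed graph with an arc $i\to j$ for each $b_{ij}\ne0$ is strongly connected.

**Lemma 2.3** (Perron–Frobenius; see [1, Chapter 2] or [7, Chapter 2]). *Let $B\ge0$ be a square matrix.*

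(i) *$B$ has a nonnegative eigenvector for the eigenvalue $\rho(B)$.*

(ii) *If $B$ is irreducible, then every nonnegative eigenvector of $B$ is positive.*

By transposition, both statements also hold for left eigenvectors.

## 3. A preconditioned AOR iterative method

The preconditioner of [9] is $P=I+S$, where

$$S=\begin{bmatrix}
0&-a_{12}&0&\cdots&0\\
0&0&-a_{23}&\cdots&0\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
0&0&0&\cdots&-a_{n-1,n}\\
-a_{n1}&0&0&\cdots&0
\end{bmatrix}.$$

Write $\tilde A=PA=\tilde D-\tilde L-\tilde U$, with $\tilde D$ diagonal, $\tilde L$ strictly lower triangular and $\tilde U$ strictly upper triangular. The diagonal entries of $\tilde D$ are $1-a_{i,i+1}a_{i+1,i}$ for $i<n$, and $1-a_{n1}a_{1n}$ for $i=n$. They are positive exactly when

$$a_{i,i+1}a_{i+1,i}<1\quad(1\le i\le n-1),\qquad a_{1n}a_{n1}<1. \tag{3.1}$$

Assume (3.1), and put $M=I-rL$ and $\tilde M=\tilde D-r\tilde L$. The AOR iteration matrices of $A$ and $\tilde A$, called $L_{rw}$ and $\tilde L_{rw}$ in [9], are

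$$T=I-wM^{-1}A=(1-w)I+wM^{-1}\big[(1-r)L+U\big], \tag{3.2}$$

$$\tilde T=I-w\tilde M^{-1}PA=(1-w)I+w\tilde M^{-1}\big[(1-r)\tilde L+\tilde U\big]. \tag{3.3}$$

## 4. Main results

We begin with the signs of these matrices.

**Lemma 4.1.** *Let $A=I-L-U$ be an irreducible L-matrix satisfying (3.1), and let $0\le r<1$ and $0<w\le1$. Then*

(a) *$\tilde M^{-1}$, $\tilde T$ and $T$ are nonnegative, and $T$ is irreducible;*

(b) *$PM-\tilde M\ge(1-r)S$.*

**Proof.** (a) Since $A\le I$ and $0\le S\le L+U$, we have $\tilde A=A+SA\le A+S\le I$. Hence $\tilde L,\tilde U\ge0$ and $\tilde D\le I$. As $\tilde D$ has positive diagonal,

$$M^{-1}=\sum_{k=0}^{n-1}(rL)^k\ge I,\qquad \tilde M^{-1}=\sum_{k=0}^{n-1}(r\tilde D^{-1}\tilde L)^k\tilde D^{-1}\ge0 .$$

Now (3.3) gives $\tilde T\ge0$. Also (3.2) gives $T\ge w(1-r)(L+U)$, so $T$ is nonnegative and irreducible.

(b) We have $\tilde D-\tilde L\le P(I-L)$. On and below the diagonal, this holds because $\tilde A=P(I-L)-PU$ and $PU\ge0$. Above the diagonal, it holds because $P\ge0$ and $PL$ is lower triangular, since $P$ vanishes above its first superdiagonal. Therefore

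$$\tilde M=(1-r)\tilde D+r(\tilde D-\tilde L)\le(1-r)I+rP(I-L)=PM-(1-r)S. \qquad\square$$

**Theorem 4.2.** *Let $A=I-L-U$ be an irreducible L-matrix satisfying (3.1), with $S\ne0$, and let $0\le r<1$ and $0<w\le1$. Then*

1. *$\rho(\tilde T)<\rho(T)$ if $\rho(T)<1$;*
2. *$\rho(\tilde T)=\rho(T)$ if $\rho(T)=1$;*
3. *$\rho(\tilde T)>\rho(T)$ if $\rho(T)>1$.*

**Proof.** Put $Q=\tilde M^{-1}(PM-\tilde M)$. By Lemma 4.1, $Q\ge0$ and $Q\ne0$. By (3.2) and (3.3), $I-\tilde T=\tilde M^{-1}PM(I-T)=(I+Q)(I-T)$, that is,

$$\tilde T-T=Q(T-I). \tag{4.1}$$

Let $\lambda=\rho(T)$ and $\mu=\rho(\tilde T)$. Lemma 2.3 gives $x>0$ with $Tx=\lambda x$, and $y\ge0$, $y\ne0$, with $y^{\mathsf T}\tilde T=\mu y^{\mathsf T}$. Multiplying (4.1) by $y^{\mathsf T}$ on the left and by $x$ on the right, we get

$$(\mu-\lambda)\,y^{\mathsf T}x=(\lambda-1)\,y^{\mathsf T}Qx. \tag{4.2}$$

Suppose that $y^{\mathsf T}Q=0$. Then (4.1) gives $y^{\mathsf T}T=y^{\mathsf T}\tilde T=\mu y^{\mathsf T}$. Since $T$ is irreducible, $y>0$ by Lemma 2.3(ii). But then $y^{\mathsf T}Q=0$ forces $Q=0$, a contradiction.

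Thus $y^{\mathsf T}Q$ is nonnegative and nonzero, so both $y^{\mathsf T}Qx$ and $y^{\mathsf T}x$ are positive. By (4.2), $\mu-\lambda$ has the same sign as $\lambda-1$. $\square$

**Remark 1.** Theorem 4.2 contains [9, Theorem 4.2] in full. That theorem concerns an irreducible L-matrix $A=I-L-U$ and assumes the following:

- $0\le r\le w\le1$, $w\ne0$ and $r\ne1$;
- $0<a_{1n}a_{n1}<1$;
- $0<a_{i,i+1}a_{i+1,i}<1$ for $i$ in a nonempty subset of $\{1,\dots,n-1\}$, and $a_{i,i+1}a_{i+1,i}=0$ for the remaining $i$.

These conditions imply $0\le r<1$, $0<w\le1$, (3.1) and $S\ne0$. That the restriction $r\le w$ can be removed was observed in [6, Lemma 3.1].

The same proof applies to other choices of $S$.

**Theorem 4.3.** *Let $A=I-L-U$ be an irreducible L-matrix, and let $0\le r<1$ and $0<w\le1$. Let $S=(s_{ij})$ be any nonzero matrix such that $0\le S\le L+U$, $s_{ij}=0$ for $j>i+1$, and $(I+S)A$ has positive diagonal. Then conclusions 1–3 of Theorem 4.2 hold for the AOR iteration matrix $\tilde T$ of $(I+S)A$.*

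**Proof.** These are the only properties of $S$ used in the proofs of Lemma 4.1 and Theorem 4.2. $\square$

**Remark 2.** In [9, Theorem 4.4], row $i$ of the matrix $S$ of Section 3 is multiplied by a weight $l_i$. Theorem 4.3 proves that statement when $0\le l_i\le1$ for all $i$. For unrestricted weights the statement fails (Example 5.2).

Taking $r=w$ gives the SOR case, which includes [9, Corollary 4.7].

**Corollary 4.4.** *Let $A$ and $S$ be as in Theorem 4.2 or Theorem 4.3, and let $0<w<1$. Then conclusions 1–3 hold for the SOR iteration matrices of $A$ and $(I+S)A$.*

## 5. Numerical examples

The examples are not needed for the proofs.

**Example 5.1.** For $0<t<1/\sqrt2$, take the matrix $A$ below, with $S$ as in Section 3:

$$A=\begin{bmatrix}1&0&0&-2t\\0&1&-2t&0\\0&-t&1&-t\\-t&-t&0&1\end{bmatrix},\qquad
\tilde A=\begin{bmatrix}1&0&0&-2t\\0&1-2t^2&0&-2t^2\\-t^2&-t-t^2&1&0\\0&-t&0&1-2t^2\end{bmatrix}.$$

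The closed walk $1\to4\to2\to3\to4\to1$ shows that $A$ is irreducible. We have $a_{14}a_{41}=a_{23}a_{32}=2t^2$ and $a_{12}a_{21}=a_{34}a_{43}=0$, so $A$ meets the conditions listed in Remark 1.

Rows 2 and 4 of $\tilde A$ vanish in columns 1 and 3. This zero pattern is preserved by linear combinations, products and inverses. Hence $\tilde T$ is reducible for all $r$ and $w$, which contradicts [9, Lemma 4.1].

Now let $(r,w)=(0,1)$. Every row sum of $T$ equals $2t$. The diagonal block of $\tilde T$ on the indices $\{1,3\}$ is nilpotent, so $\rho(\tilde T)$ comes from the block on $\{2,4\}$. Thus

$$\rho(T)=2t,\qquad \rho(\tilde T)=\frac{\sqrt{2t^3}}{1-2t^2}.$$

Table 1 shows all three cases of the theorem.

**Table 1.** Spectral radii in Example 5.1 for $(r,w)=(0,1)$.

| $t$ | $\rho(T)$ | $\rho(\tilde T)$ |
|---|---|---|
| 0.25 | 0.5 | 0.2020 |
| 0.4 | 0.8 | 0.5261 |
| 0.5 | 1 | 1 |
| 0.6 | 1.2 | 2.3474 |

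For these parameters the first row of $Q$ and the third column of $\tilde T$ vanish. The latter forces $y_3=0$, so neither $Qx$ nor $y^{\mathsf T}\tilde M^{-1}$ is a positive vector. Both positivity conditions of [6, Lemma 2.11] therefore fail for the two splittings of $\tilde A$ given by $\tilde M$ and $PM$. The argument following (4.2) needs neither condition.

**Example 5.2.** Let $n=2$, $a_{12}=a_{21}=-1/4$, $l_1=l_2=3$ and $(r,w)=(0,1)$. Then $l_ia_{12}a_{21}=3/16\in(0,1)$, as required in [9, Theorem 4.4]. The preconditioned matrix is

$$\begin{bmatrix}1&3/4\\3/4&1\end{bmatrix}\begin{bmatrix}1&-1/4\\-1/4&1\end{bmatrix}=\begin{bmatrix}13/16&1/2\\1/2&13/16\end{bmatrix}.$$

The spectral radius rises from $1/4$ to $8/13$, so some restriction on the weights is necessary.

## 6. Conclusion

For an irreducible L-matrix satisfying (3.1), with $S\neq0$, $0\le r<1$ and $0<w\le1$, the original and preconditioned AOR iteration matrices are related by $\tilde T-T=Q(T-I)$, where $Q$ is nonnegative and nonzero. This identity, the nonnegativity of the two iteration matrices and the irreducibility of $T$ give all three cases of the theorem of Wu and Huang at once. The case $r=1$, which their theorem excludes, has not been treated here; see [6] for results in that case.

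## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (SIAM, Philadelphia, 1994).

[2] L. Elsner, A. Frommer, R. Nabben, H. Schneider and D. B. Szyld, "Conditions for strict inequality in comparisons of spectral radii of splittings of different matrices", *Linear Algebra Appl.* **363** (2003) 65–80.

[3] D. J. Evans, M. M. Martins and M. E. Trigo, "The AOR iterative method for new preconditioned linear systems", *J. Comput. Appl. Math.* **132** (2001) 461–466.

[4] A. D. Gunawardena, S. K. Jain and L. Snyder, "Modified iterative methods for consistent linear systems", *Linear Algebra Appl.* **154–156** (1991) 123–143.

[5] A. Hadjidimos, "Accelerated overrelaxation method", *Math. Comp.* **32** (1978) 149–157.

[6] Y. Song, "On preconditioned AOR method for solving linear systems", arXiv:2002.00690 (2020).

[7] R. S. Varga, *Matrix Iterative Analysis* (Prentice-Hall, Englewood Cliffs, NJ, 1962).

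[8] L. Wang and Y. Song, "Preconditioned AOR iterative methods for M-matrices", *J. Comput. Appl. Math.* **226** (2009) 114–124.

[9] S.-L. Wu and T.-Z. Huang, "A modified AOR-type iterative method for L-matrix linear systems", *ANZIAM J.* **49** (2007) 281–292.
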